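\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Bandwidth Needed to Certify the Minimax Optimal\\ Constant Stepsize for Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grimmer, Shu, and Wang conjectured, and Zhang proved, that the rate $r(N)$ of the optimal constant stepsize for $N$ steps of gradient descent has a low-rank certificate. That certificate compares each iterate with every later one. This note asks what can be proved if only iterates at most $b$ steps apart may be compared. The best provable rate is $(1+o(1))\,r(N)\log N/\log(b\log N)$, uniformly in $1\le b\le N$, and the least $b$ that proves $r(N)$ exactly is $\Theta(N/\log N)$. In particular, no fixed $b$ proves even an $O(1/N)$ objective gap at this stepsize, although $b=2$ is known to give the exact rate for the gradient norm.
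\end{abstract}

\section{Introduction}
Consider an $L$-smooth convex function $f$ with a minimizer $x_\star$, and a point $x_0$ with $\|x_0-x_\star\|\le D$. Gradient descent with constant stepsize $\alpha$ iterates
\[
x_{k+1}=x_k-\frac{\alpha}{L}\nabla f(x_k),\qquad k=0,\dots,N-1.
\]
Let $\alpha(N)\in(1,2)$ solve $(\alpha-1)^{2N}=1/(2N\alpha+1)$. For $0<\alpha\le\alpha(N)$,
\begin{equation}\label{eq:rate}
f(x_N)-f(x_\star)\le\frac{LD^2}{2(2N\alpha+1)},
\end{equation}
and a Huber function attains equality. The stepsize $\alpha(N)$ is minimax optimal among constant stepsizes, with rate $r(N)=1/(2(2N\alpha(N)+1))$. These facts were conjectured by Drori and Teboulle~\cite{DT} and proved by Kim~\cite{Kim}.

Proofs of \eqref{eq:rate} add up inequalities that each compare two points. For $\alpha\le1$, it suffices to compare each iterate with its successor and with $x_\star$~\cite{DT}. Computations in~\cite[Table 1]{THG} indicate that the inequalities used there do not suffice at $\alpha(N)$. The certificate conjectured by Grimmer, Shu, and Wang~\cite{GSW}, whose existence was proved by Zhang~\cite{Zhang}, compares every pair of iterates. In contrast, Rotaru et al.~\cite[Theorem 2.2]{RGP} obtain the exact rate for the final gradient norm, for every $\alpha\in(0,2)$, from iterates at most two steps apart.

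This note asks whether the long-range comparisons are necessary, and how much is lost without them. We answer both questions for all $\alpha\le\alpha(N)$ close to $2$. The exact rate requires comparisons at distance $\Theta(1/(2-\alpha))$, and Theorem~\ref{thm:main} gives the cost of every shorter range. Numerical searches for sparse certificates are developed in~\cite{DVR,BT}. We know of no earlier lower bound on the range of a proof of \eqref{eq:rate} that grows with $N$.

\section{Preliminaries}
We normalize $L=D=1$, $x_\star=0$, $g_\star=0$, and $f_\star=0$. Throughout, we write
\[
\alpha=1+p=2-\eps,\qquad\text{so that}\qquad 1-p^2=\alpha\eps .
\]
For $0<\eps<1$, the condition $\alpha\le\alpha(N)$ is equivalent to $p^{-2N}\ge2N\alpha+1$.

\begin{lemma}\label{lem:long}
Suppose $\alpha\le\alpha(N)$ and $p^{-2m}\le8/\eps$. Then $(N-m)\eps\to\infty$ as $\eps\to0$, uniformly in $N$ and $m$.
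\end{lemma}
\begin{proof}
We have $2N\alpha\le p^{-2N}-1=\alpha\eps\sum_{k=1}^Np^{-2k}\le N\alpha\eps p^{-2N}$. Hence $p^{-2N}\ge2/\eps$, so $N\eps\to\infty$. Then $p^{-2(N-m)}\ge2N\eps/8\to\infty$.
\end{proof}

\paragraph{Performance estimation.}
A \emph{trajectory} is a list $(x_k,g_k,f_k)_{k=0}^N$, in any dimension, with $x_{k+1}=x_k-\alpha g_k$. For $i,j\in\{\star,0,\dots,N\}$, set
\[
Q_{ij}=f_i-f_j-\ip{g_j,x_i-x_j}-\tfrac12\|g_i-g_j\|^2 .
\]
Finitely many triples are the points, gradients, and values of a $1$-smooth convex function if and only if all the $Q_{ij}$ among them are nonnegative~\cite[Theorem 4]{THG}. A \emph{certificate} for the rate $\rho$ is an identity
\[
\sum_{ij}\lambda_{ij}Q_{ij}=\rho\|x_0\|^2-f_N-Z,
\]
where $\lambda_{ij}\ge0$ and $Z$ is a positive semidefinite quadratic form.

Fix an integer $b\ge1$. The \emph{band} consists of the pairs $(i,j)$ with $\star\in\{i,j\}$ or $|i-j|\le b$. A certificate has \emph{bandwidth $b$} if $\lambda$ is supported on the band. A trajectory is \emph{$b$-consistent} if $Q_{ij}\ge0$ on the band. Equivalently, any $b+1$ consecutive iterates are a run of gradient descent on some $1$-smooth convex function with minimum $f_\star$ at $x_\star$. Define
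\[
R_b(N,\alpha)=\sup\{f_N:\ \text{the trajectory is $b$-consistent and }\|x_0\|\le1\}.
\]
No argument that uses only the inequalities in the band can prove a rate below $R_b(N,\alpha)$.

We use the standard variables $z_k=x_k-g_k$ and $F_k=f_k-\frac12\|g_k\|^2$, as in~\cite{Kim}, with $z_\star=0$ and $F_\star=0$. The update rule and the $Q_{ij}$ become
\begin{equation}\label{eq:z}
z_k-z_{k+1}=pg_k+g_{k+1},\qquad Q_{ij}=F_i-F_j-\ip{g_j,z_i-z_j}.
\end{equation}
In particular, $Q_{k\star}=F_k$ and $Q_{\star k}=\ip{g_k,z_k}-F_k$.

\section{The Best Rate at Each Bandwidth}
We measure the cost of the band by the number of steps $\Delta$ that it removes from \eqref{eq:rate}. Write $\log_+t=\max\{\log t,0\}$.

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,c>0$ such that the following holds for all $N,b\ge1$ and all $\alpha=2-\eps\le\alpha(N)$ with $\eps\le\eps_0$:
\[
R_b(N,\alpha)=\frac1{2(2(N-\Delta)\alpha+1)},\qquad\text{where}\qquad
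\frac1{2\eps}\log_+\frac c{b\eps}\le\Delta\le\frac1{2\eps}\log_+\frac8{b\eps}.
\]
The upper bound is proved by an explicit certificate of bandwidth $b$. The lower bound is witnessed by a trajectory in $\mathbb R^5$.
\end{theorem}

Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two bounds. We first record their consequences.

\begin{corollary}
As $N\to\infty$:
\begin{enumerate}
\item[(i)] The least bandwidth of a certificate for the rate $r(N)$ at $\alpha(N)$ is $\Theta(N/\log N)$.
\item[(ii)] Uniformly in $1\le b\le N$,
\[
R_b(N,\alpha(N))=(1+o(1))\frac{\log N}{\log(b\log N)}\,r(N).
\]
\item[(iii)] For fixed $b$, $\ \sup_{0<\alpha\le\alpha(N)}1/R_b(N,\alpha)=8N-(4+o(1))\sqrt{2N\log N}$.
\end{enumerate}
\end{corollary}
\begin{proof}
At $\alpha(N)$, the equation $p^{-2N}=2N\alpha+1$ gives $2N\eps=\log(4N)+o(1)$. We have $\Delta>0$ for $b<c/\eps$ and $\Delta=0$ for $b\ge8/\eps$, which proves (i). Moreover, $2\eps(N-\Delta)=\log\min\{N,b\log N\}+O(1)$, which proves (ii).

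For (iii), the Huber function gives $1/R_b\le8N-4N\eps+2$, so only $\eps\le N^{-1/2}\log N$ matters. In that range,
\[
1/R_b=8N-4\bigl(N\eps+(1+o(1))\eps^{-1}\log\eps^{-1}\bigr),\qquad \log\eps^{-1}\ge(\tfrac12-o(1))\log N.
\]
By the AM--GM inequality, the bracket is at least $(1-o(1))\sqrt{2N\log N}$. The choice $\eps^2=\log N/(2N)$ attains this value.
\end{proof}

Thus, at $\alpha(N)$, every fixed bandwidth gives the same leading term $\log N/(8N\log\log N)$. Bandwidth $N^\beta$, with $0<\beta<1$, loses the factor $1/\beta$. Part (iii) shows that retuning the stepsize restores the leading term of $1/r(N)=8N-2\log N+O(1)$, but not the second term.

The theorem does not determine the constant in (i) or the least number of nonzero multipliers. It also does not restrict proofs that evaluate $f$ at other points, such as running averages.

\section{Construction of $b$-Consistent Trajectories}\label{sec:lower}
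The Huber function gives $\Delta\ge0$, so we may assume that $b\eps$ is below a small absolute constant. In this section, $o(1)$ refers to $b\eps\to0$, and all implied constants are absolute. Let $m$ be the largest integer with $p^{-2m}\le1/(b\eps)$, and put
\[
T=\alpha(N-m),\qquad\delta=\frac1{2T}.
\]
Lemma~\ref{lem:long} gives $\delta=o(\eps)$.

The trajectory circles for $m$ steps at distance about $1$ from $x_\star$. It then follows a Huber worst case for the remaining $N-m$ steps. Rotations are classical examples of maps whose failure of cyclic monotonicity appears only on long cycles~\cite{Asp}. They also underlie the heavy-ball counterexamples of~\cite{GTD}.

\paragraph{Two spirals.}
Identify $\mathbb R^2$ with $\mathbb C$. For $k\ge0$, let
\[
\tau_k=\frac\eps2\,p^{\max\{m-b-k,\,0\}/2},\qquad q_k=p-\tau_k=e^{-\gamma_k},\qquad
\omega_k=\sqrt{\frac{\tau_k}{4b}},\qquad y_{k+1}=q_ke^{\mathrm i\omega_k}y_k.
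\]
The scale $y_0>0$ is chosen later, and we write $a_k=|y_k|$. For $k\ge m-b$ the parameters are constant, and we denote them by $\tau,q,\gamma,\omega$. Note that $b\omega=o(1)$. Set $\eta=\alpha q\sin\omega$ and $G=\eta\omega/(2\gamma)=\Theta(1/b)$. Define two trajectories by
\[
x_k^\pm=(\pm1)^ky_k,\qquad g_k^\pm=\frac{x^\pm_k-x^\pm_{k+1}}\alpha,\qquad
z_k^\pm=\frac{px^\pm_k+x^\pm_{k+1}}\alpha,\qquad
F_k^\pm=\tfrac12\ip{g_k^\pm,z_k^\pm}\pm\frac{Ga_k^2}{\alpha^2}.
\]

\begin{lemma}\label{lem:spiral}
We have $0\le\ip{g_k^\pm,z_k^\pm}=O(\eps a_k^2)$ for all $k$. If $|i-j|\le b$, then $Q^+_{ij}+Q^-_{ij}\ge0$. If also $i,j\ge m-b$, then $Q^+_{ij}\ge0$ and $Q^-_{ij}\ge0$.
\end{lemma}
\begin{proof}
Direct multiplication gives $\alpha^2\,\overline{g_k^\pm}\,z_k^\pm=(\mu_k^\pm\pm\mathrm i\alpha q_k\sin\omega_k)a_k^2$, where
\[
\mu_k^\pm=p-q_k^2\pm\eps q_k\cos\omega_k\ge(p-q_k)(1+q_k)\ge\tau_k.
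\]
Since $\mu_k^\pm=O(\eps)$, the first claim follows.

Next, let $i,j\ge m-b$ and $d=i-j$. Then $z_i^\pm=(\pm qe^{\mathrm i\omega})^dz_j^\pm$. Substituting into \eqref{eq:z} gives
\[
\frac{\alpha^2Q^\pm_{ij}}{a_ia_j}=\mu_j^\pm\psi(d)\mp\eta\omega\int_0^d\psi(s)\,ds,\qquad
\psi(s)=\cosh\gamma s-(\pm1)^d\cos\omega s.
\]
As $b\omega\le\pi/2$, we have $0\le\psi(s)\le2\psi(d)$ for $|s|\le|d|\le b$. Since $\eta\le2\omega$, the right side is at least $(\tau-4b\omega^2)\psi(d)=0$. This proves the last claim.

It remains to treat $S_{ij}=\alpha^2(Q^+_{ij}+Q^-_{ij})$. The terms in $G$ cancel. Also, $\ip{x_k^+,x_l^+}+\ip{x_k^-,x_l^-}$ equals $2\ip{y_k,y_l}$ if $k-l$ is even and $0$ otherwise.

If $i-j$ is even, then $S_{ij}=p|y_i-y_j|^2-|y_{i+1}-y_{j+1}|^2$. For $i<j$, with sums over $i\le k<j$,
\[
|y_i-y_j|^2=a_i^2\bigl(1-e^{-\sum\gamma_k}\bigr)^2+4a_ia_j\sin^2\bigl(\tfrac12\textstyle\sum\omega_k\bigr).
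\]
Shifting both indices by one multiplies $a_i^2$ and $a_ia_j$ by at most $p^2$. It multiplies each $\tau_k$, and hence each $\omega_k$, by at most $p^{-1/2}$. The same holds for $\gamma_k$, because $-\log(p-t)/t$ decreases on $(0,\eps/2]$. The functions $1-e^{-s}$ and $\sin s$ vanish at $0$ and are increasing and concave on the relevant range. So the shift multiplies $|y_i-y_j|^2$ by at most $p$, and $S_{ij}\ge0$.

If $i-j$ is odd, then
\[
S_{ij}=(p-q_i^2)a_i^2+(p-q_j^2)a_j^2-2a_ia_j(q_i\cos\phi-pq_j\cos\phi'),
\]
where $\phi=\arg(y_j/y_{i+1})$ and $\phi'=\phi+\omega_i+\omega_j$. Over $b+1$ steps, each of $a_k,\tau_k,\omega_k$ changes by a factor $1+o(1)$. Therefore
\begin{gather*}
p-q_k^2=p\eps+(2+o(1))\tau_i\quad(k=i,j),\qquad 0\le q_i-pq_j=p\eps+o(\tau_i),\\
|\cos\phi-\cos\phi'|\le\tfrac12|\phi+\phi'|\,|\phi-\phi'|\le(2+o(1))b\omega_i^2=(\tfrac12+o(1))\tau_i.
\end{gather*}
It follows that $S_{ij}\ge p\eps(a_i-a_j)^2+(3-o(1))\tau_ia_i^2\ge0$.
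\end{proof}

\paragraph{Leaving the spiral.}
Choose $y_0$ so that $F_m^+=\delta$. Then $a_m^2=\Theta(b\delta)$ and $|g_m^+|^2\ge(qa_m\sin\omega)^2/\alpha^2=\Omega(\eps\delta)$. Put
\[
\theta=\frac{2\delta^2}{|g_m^+|^2}=O(\delta/\eps),\qquad v=(\theta g_m^+,\delta)\in\mathbb C\times\mathbb R,\qquad
H=1-\frac\theta\delta\ip{g_m^+,z_m^+}\in[1-2\theta,1].
\]
We lift the first spiral to height $H$ and continue it along a line after step $m$:
\begin{align*}
k\le m:&\quad \hat g_k=(g_k^+,0),&&\hat z_k=(z_k^+,H),&&\hat F_k=F_k^+,\\
k>m:&\quad \hat g_k=v,&&\hat z_k=\hat z_m-p\hat g_m-(\alpha(k-m)-p)v,&&\hat F_k=\ip{v,\hat z_k}.
\end{align*}
This satisfies the update rule in \eqref{eq:z}, and the choice of $H$ gives $\hat F_m=\ip{v,\hat z_m}=\delta$. Our trajectory is the orthogonal sum
\[
z_k=(\hat z_k,z_k^-),\qquad g_k=(\hat g_k,g_k^-),\qquad F_k=\hat F_k+F_k^- .
\]

\begin{lemma}\label{lem:consistent}
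This trajectory is $b$-consistent, and $f_N\ge\frac\delta2(1-O(\delta/\eps))$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:spiral} covers the pairs of iterates with $i,j\le m$. Every other pair of iterates in the band has $i,j\ge m-b$, so $Q^-_{ij}\ge0$, and it suffices to show $\hat Q_{ij}\ge0$. For $i,j>m$, we have $\hat Q_{ij}=0$. For $m-b\le i\le m<j$,
\[
\hat Q_{ij}=Q^+_{im}+\ip{\hat g_m-v,\hat z_i-\hat z_m},\qquad
\hat Q_{ji}=Q^+_{mi}+\ip{\hat g_i-v,\hat z_m-\hat z_j}.
\]
Here $\hat z_i-\hat z_m$ is a nonnegative combination of $\hat g_i,\dots,\hat g_m$, and $\hat z_m-\hat z_j$ is a nonnegative combination of $\hat g_m$ and $v$. For $m-b\le k\le m$, the complex ratio $g_k^+/g_m^+$ is $1+o(1)$. Hence
\[
\ip{\hat g_k,\hat g_m}=(2+o(1))\delta^2/\theta,\qquad\ip{\hat g_k,v}=(2+o(1))\delta^2,\qquad\|v\|^2=(1+2\theta)\delta^2.
\]
Since $\theta=o(1)$, the inner products in $\hat Q_{ij}$ and $\hat Q_{ji}$ are nonnegative. So are $Q^+_{im}$ and $Q^+_{mi}$, by Lemma~\ref{lem:spiral}.

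Now consider the pairs involving $\star$. For $k\le m$, we have $Q_{k\star}=Q_{\star k}=\frac12\ip{g_k,z_k}\ge0$. For $k>m$, we have $Q_{\star k}=\frac12\ip{g_k^-,z_k^-}+Ga_k^2/\alpha^2\ge0$. Write $t=\alpha(k-m)\in[1,T]$. Using $Ga_m^2/\alpha^2\le\delta$ and $a_k^2\le e^{-\eps t}a_m^2$, we get
\[
Q_{k\star}=F_k\ge\delta\bigl(1-2\delta-(1+2\theta)\delta t-e^{-\eps t}\bigr).
\]
The right side is concave in $t$. It is positive at $t=1$ because $\delta=o(\eps)$, and it equals $\frac\delta2(1-O(\delta/\eps))>0$ at $t=T$. So $F_k\ge0$ throughout. Finally, $f_N\ge F_N$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We have $\sum_{k<m}\tau_k\le\frac\eps2\bigl(b+\frac1{1-\sqrt p}\bigr)=O(1)$. Hence $a_0^2=O(p^{-2m}a_m^2)=O(\delta/\eps)$, and $\|x_0\|^2=H^2+2a_0^2\le1+O(\delta/\eps)$. Rescaling the trajectory of Lemma~\ref{lem:consistent} gives
\[
\frac1{4R_b(N,\alpha)}\le T(1+O(\delta/\eps))=T+O(1/\eps).
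\]
Therefore $\Delta\ge m-O(1/\eps)=\frac1{2\eps}\bigl(\log\frac1{b\eps}-O(1)\bigr)$.
\end{proof}

\section{Construction of Banded Certificates}\label{sec:upper}
In this section, $o(1)$ refers to $\eps\to0$. Now let $m\ge0$ be the least integer with $p^{-2m}\ge7/(b\eps)$, and put $T=\alpha(N-m)$. We will certify
\begin{equation}\label{eq:goal}
2(2T+1)f_N\le\|x_0\|^2,
\end{equation}
which shows $\Delta\le m$. We may assume $b\le\lceil7/\eps\rceil$, since this bandwidth already gives $m=0$. Then $e^{2\eps m}\le p^{-2m}\le8/(b\eps)$, so \eqref{eq:goal} implies the upper bound in Theorem~\ref{thm:main}. By Lemma~\ref{lem:long}, $\eps T\to\infty$, and so $b=o(T)$.

\paragraph{Weights.}
Define
\[
\pi_0=1,\qquad\pi_{k+1}=\min\{\pi_k/p^2,\ \pi_k+1/\eps\},\qquad\Pi_k=1+\alpha\eps\sum_{l=1}^k\pi_l .
\]
Then $\Pi_k\ge\pi_k$. The second term of the minimum takes over at an index $k=O(\eps^{-1}\log\eps^{-1})$ where $\pi_k=\Theta(\eps^{-2})$, and it stays active afterwards. Consequently, $\Pi_m=\pi_m=p^{-2m}$, and every $k$ satisfies
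\begin{equation}\label{eq:cases}
\pi_k=p^{-2k}\qquad\text{or}\qquad\pi_k\ge k/\sqrt\eps .
\end{equation}
We also have
\begin{equation}\label{eq:piN}
\pi_N\ge\pi_m+2T.
\end{equation}
If $\pi_N=p^{-2N}$, this holds because the convex function $k\mapsto p^{-2k}-2k\alpha$ equals $1$ at $0$ and is at least $1$ at $N$. Otherwise it follows from \eqref{eq:cases}, since $\pi_m+2T=O(N)$. Finally, set
\[
\kappa=1+\tfrac\eps2(\pi_m-1)\in[1,5],\qquad\zeta_k=\sqrt{T^2+2(\kappa-1)T}+\alpha(N-k).
\]
Note that $T\le\zeta_N\le T+\kappa-1$.

\paragraph{Four families of inequalities.}
For $0\le k<N$, let $j(k)=\min\{k+b,N\}$ and $\ell_k=j(k)-k$. Put $E_k=2pF_k+2F_{k+1}-p^2\|g_k\|^2+\|g_{k+1}\|^2$ and
\begin{gather*}
A_k=\|z_k\|^2-\|z_{k+1}\|^2-E_k,\qquad W_k=\alpha(F_k+F_{k+1})-E_k,\qquad M_k=\|g_k\|^2-\|g_{k+1}\|^2,\\
B_k=2F_k-\frac1{\alpha\ell_k}\sum_{l=k}^{j(k)-1}E_l-\frac{\|z_k\|^2}{\zeta_k}+\frac{\|z_{j(k)}\|^2}{\zeta_{j(k)}}.
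\end{gather*}
The quantity $B_k$ measures progress against an earlier iterate in place of $x_\star$. This device comes from last-iterate analyses of subgradient methods~\cite{SZ,ZG}.

\begin{lemma}\label{lem:blocks}
Each of $A_k,W_k,M_k,B_k$ is a nonnegative combination of the $Q_{ij}$ in the band plus a positive semidefinite quadratic form.
\end{lemma}
\begin{proof}
Expand $\|x_{k+1}-z_i\|^2$ in two ways, using $x_{k+1}=z_k-pg_k=z_{k+1}+g_{k+1}$. This gives
\begin{equation}\label{eq:edge}
2pQ_{ik}+2Q_{i,k+1}=2\alpha F_i-E_k+\|z_k-z_i\|^2-\|z_{k+1}-z_i\|^2 .
\end{equation}
The case $i=\star$ is $A_k$. The average of the cases $i=k$ and $i=k+1$ is $W_k$. To obtain $B_i$, write $j=j(i)$, sum \eqref{eq:edge} over $i\le k<j$, divide by $\alpha\ell_i=\zeta_i-\zeta_j$, and add the form
\[
\frac{\|z_i-z_j\|^2}{\zeta_i-\zeta_j}+\frac{\|z_j\|^2}{\zeta_j}-\frac{\|z_i\|^2}{\zeta_i},
\]
which is nonnegative by Cauchy--Schwarz. Lastly, $\alpha M_k=2Q_{k,k+1}+2Q_{k+1,k}+\eps\|g_k-g_{k+1}\|^2$.
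\end{proof}

\paragraph{The multipliers.}
Let $\nu_k$ be the multiplier of $B_k$, to be chosen below, and let $I_k=\{i:0\le i<k\le j(i)\}$. Define
\begin{gather*}
s_k=1+\sum_{i<k}\frac{\nu_i}{\zeta_i}-\sum_{i:\,j(i)<k}\frac{\nu_i}{\zeta_{j(i)}},\qquad
u_k=s_k+\sum_{i\in I_k}\frac{\nu_i}{\alpha\ell_i},\qquad\beta_k=\frac{\alpha u_k+\eps\pi_k}2,\\
P_k=s_k\|z_k\|^2+\sum_{i\in I_k}\nu_i\Bigl(\frac1{\alpha\ell_i}\sum_{l=k}^{j(i)-1}E_l-\frac{\|z_{j(i)}\|^2}{\zeta_{j(i)}}\Bigr),\qquad
V_k=P_k+2\beta_kF_k+\Pi_k\|g_k\|^2 .
\end{gather*}
These definitions give $P_k-P_{k+1}=s_{k+1}A_k+\nu_k(B_k-2F_k)+u_{k+1}E_k$. Comparing the coefficients of $F_k$, $F_{k+1}$, $\|g_k\|^2$, and $\|g_{k+1}\|^2$ then yields
\begin{equation}\label{eq:step}
V_k-V_{k+1}=s_{k+1}A_k+\nu_kB_k+(\pi_{k+1}-u_{k+1})W_k+(\Pi_{k+1}-\pi_{k+1})M_k+e_kF_k,
\end{equation}
where $e_k=\alpha(u_k+u_{k+1})-\eps(\pi_{k+1}-\pi_k)-2\nu_k$.

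For $k<m$, take $\nu_k=0$. Then $s_k=u_k=1$ for $k\le m$, so $\beta_m=\kappa$ and $e_k\ge2\alpha-1>0$ for $k<m$. For $k\ge m$, choose $\nu_k$ to make $e_k=0$. That is,
\begin{equation}\label{eq:nu}
\Bigl(2-\frac1{\ell_k}-\frac\alpha{\zeta_k}\Bigr)\nu_k
=2\alpha u_k-\sum_{i:\,j(i)=k}\nu_i\Bigl(\frac1{\ell_i}+\frac\alpha{\zeta_k}\Bigr)-\eps(\pi_{k+1}-\pi_k).
\end{equation}
The coefficient on the left is positive, so this defines $\nu_k$ recursively.

\paragraph{Two conservation laws.}
Identity \eqref{eq:step} is linear in the symbols $(\|z_l\|^2,F_l,\|g_l\|^2)$ and holds for arbitrary values of them. Substituting either $(2\zeta_l,1,0)$ or $(\zeta_l^2,\zeta_l,1)$ makes every $A_k,B_k,W_k,M_k$ vanish. In these two cases, $E_l=2\alpha$ and $E_l=\zeta_l^2-\zeta_{l+1}^2$, respectively. Hence $V_k=V_m$ for $k\ge m$ under both substitutions. Set
\[
\Sigma_k=\sum_{i\in I_k}\nu_i\frac{j(i)-k+1/2}{\ell_i},\qquad
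\sigma_k=\frac{\alpha s_k+\eps\pi_k}2+\Sigma_k=\beta_k+\sum_{i\in I_k}\nu_i\frac{j(i)-k}{\ell_i}.
\]
The first substitution gives \eqref{eq:C1} below. The second, simplified using \eqref{eq:C1}, gives \eqref{eq:C2}. For $m\le k\le N$,
\begin{gather}
s_k\zeta_k+\sigma_k-\sum_{i\in I_k}\nu_i=\zeta_m+\kappa,\label{eq:C1}\\
\zeta_k(\sigma_k-\kappa)+\Pi_k-\pi_m+\sum_{i\in I_k}\nu_i\frac{k-i}{\ell_i}(\zeta_k-\zeta_{j(i)})=(\zeta_m+2\kappa)\,\alpha(k-m).\label{eq:C2}
\end{gather}
At $k=N$, we have $\sigma_N=\beta_N$ and $P_N=\bar s\|z_N\|^2$, where $\bar s=s_N-\sum_{i\in I_N}\nu_i/\zeta_N$. By the choice of $\zeta_N$, the two laws reduce to
\begin{equation}\label{eq:end}
\bar s\zeta_N+\beta_N=\zeta_m+\kappa,\qquad\bar s\zeta_N^2=\Pi_N-\pi_m-2T.
\end{equation}
In particular, $\bar s\ge0$ by \eqref{eq:piN}.

\begin{lemma}\label{lem:positive}
For all sufficiently small $\eps$, every multiplier in \eqref{eq:step} is nonnegative.
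\end{lemma}
\begin{proof}
We first show $s_k\ge1$ and $\nu_k\ge0$ by induction on $k\ge m$. Suppose $\nu_i\ge0$ for $i<k$. Then $\Sigma_k\le\sum_{i\in I_k}\nu_i$. Since $\eps(\pi_k-\pi_m)\le k-m$, equation \eqref{eq:C1} gives
\[
s_k(\zeta_k+\tfrac\alpha2)\ge\zeta_m+\tfrac\alpha2-\tfrac\eps2(\pi_k-\pi_m)\ge\zeta_k+\tfrac\alpha2 .
\]
Thus $s_k\ge1$. If $k<N$, the sum in \eqref{eq:nu} is at most $2\alpha(u_k-s_k)$, because $\zeta_k\ge T\ge\alpha b$. So the right side of \eqref{eq:nu} is at least $2\alpha-1$, and $\nu_k>0$.

It remains to show $u_k\le\pi_k$ for $m<k\le N$. For $k=N$, equations \eqref{eq:end} and \eqref{eq:piN} give
\[
\beta_N\le\zeta_m+\kappa\le2T+2\kappa-1\le2T+\pi_m\le\pi_N.
\]
Hence $\alpha u_N=2\beta_N-\eps\pi_N\le\alpha\pi_N$.

Now let $m<k<N$ and $n=k-m$. We have $\Sigma_k\le\sigma_k-\kappa$, so \eqref{eq:C2} implies
\begin{equation}\label{eq:Sigma}
\Sigma_k\le\frac{\zeta_m+2\kappa}{\zeta_k}\,\alpha n\le(2+o(1))\alpha n.
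\end{equation}
Each index $i$ with $j(i)<k$ contributes $\nu_i(1/\zeta_i-1/\zeta_{j(i)})\le0$ to $s_k$. Since $\ell_i\le b=o(\zeta_i)$, it follows that
\[
u_k-1\le(1+o(1))\sum_{i\in I_k}\frac{\nu_i}{\alpha\ell_i}.
\]
We split this sum in two. An index $i\in I_k$ with $\ell_i=b$ has coefficient at least $1/2$ in either $\Sigma_k$ or $\Sigma_{k-\lceil b/2\rceil}$. By \eqref{eq:Sigma}, these $\nu_i$ total at most $(8+o(1))\alpha n$. Indices with $\ell_i<b$ have $j(i)=N$ and occur only if $N-k<b$. They contribute at most $\Sigma_k/(\alpha(N-k+1/2))$. Therefore
\begin{equation}\label{eq:u}
u_k-1\le(1+o(1))\Bigl(\frac{8n}b+\mathbf 1_{\{N-k<b\}}\frac{4n}{2(N-k)+1}\Bigr).
\end{equation}
This is $O(k)$, which settles the second case of \eqref{eq:cases}.

In the first case, $\pi_k=p^{-2k}$, and the choice of $m$ gives
\[
\pi_k-1\ge\pi_m(p^{-2n}-1)\ge2\eps n\pi_m\ge14n/b.
\]
Suppose in addition that $l=N-k<b$. The log-concave function $(2l+1)p^{2l}$ is at least $3-o(1)$ at both ends of $[1,8/\eps]$, and hence on that whole interval. Since $l=o(N)$,
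\[
\pi_k-1\ge2N\alpha p^{2l}-1\ge\frac{(12-o(1))N}{2l+1}.
\]
So \eqref{eq:u} gives $u_k-1\le(\frac47+\frac13+o(1))(\pi_k-1)\le\pi_k-1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We have $V_0=\|x_0\|^2-2Q_{\star0}$ and $F_k=Q_{k\star}$. Summing \eqref{eq:step} and applying Lemmas~\ref{lem:blocks} and~\ref{lem:positive} gives
\[
\|x_0\|^2\ge V_N=\bar s\|z_N\|^2+2\beta_NF_N+\Pi_N\|g_N\|^2 .
\]
From the right side, subtract $\bar s$ times the nonnegative quantity
\[
\|z_N-\zeta_Ng_N\|^2+2\zeta_NQ_{\star N}=\|z_N\|^2-2\zeta_NF_N+\zeta_N^2\|g_N\|^2 .
\]
By \eqref{eq:end}, this leaves
\[
\|x_0\|^2\ge2(\zeta_m+\kappa)F_N+(\pi_m+2T)\|g_N\|^2\ge(2T+1)(2F_N+\|g_N\|^2),
\]
which is \eqref{eq:goal}. Each step discarded only positive semidefinite forms and nonnegative multiples of $Q_{ij}$ in the band. Collecting these terms gives a certificate of bandwidth $b$.
\end{proof}

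\end{document}
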